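# A sharp rate limit for subexponential convex approximations of a Z-matrix complementarity solution function

Claude

*Autonomous unpublished manuscript*

**Abstract** The least element solution of a P₀ and Z matrix linear complementarity problem is a componentwise convex function of the data, and so is its regularization with parameter μ. We study how fast these functions can be approximated by convex circuits, which are built from affine functions by nonnegative sums, maxima and nondecreasing convex scalar functions. For an explicit family of symmetric singular matrices of order m and fixed μ ∈ (0, 1], the elementary projection iteration reduces the error by the factor 1/(1 + μ) per layer. We prove that no convex circuit of size exp(o(√m)) has an asymptotically better rate. For the same matrices with μ = 0, accuracy m⁻⁴ requires depth $m^{\Omega(1)}$ in convex circuits of size at most $\exp(m^{1/4})$. If subtraction is allowed, constant depth and quadratic size suffice.

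**Keywords** Linear complementarity problem · Z-matrix · Regularization · Input convex neural network · Lower bound

**Mathematics Subject Classification** 90C33 · 68Q17 · 41A25

## 1 Introduction

Obstacle problems and optimal stopping problems lead to linear complementarity constraints

$$0\le y\ \perp\ My-x\ge 0, \tag{1.1}$$

where $x\in R^m$ is a parameter and $M$ is a P₀ and Z matrix, that is, its principal minors are nonnegative and its off-diagonal entries are nonpositive. Whenever (1.1) is feasible, it has a least solution $y_0(x)$. For $\mu>0$, the problem with matrix $M+\mu I$ has a unique solution $y_\mu(x)$ [5].

Chen and Xiang [4] proved that the components of these functions are convex, and that $y_\mu(x)$ increases to $y_0(x)$ with error $O(\mu)$ at every feasible $x$. This turns certain programs with complementarity constraints into convex programs with objective $c^Tx+d^Ty_\mu(x)$, $d\ge0$. The approximations $y_\mu$ are, however, still implicit. In this paper, we ask how fast *explicit* approximations can converge if their convexity is to follow from the usual composition rules [8].

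A *combination* of functions $f_1,\dots,f_t$ is an affine function plus a nonnegative linear combination of them. A *convex circuit* is a finite sequence of functions on $R^m$, called *gates*, each of the form

$$\max(h_1,\dots,h_l)\qquad\text{or}\qquad \varphi(h).$$

Here the *arguments* $h_1,\dots,h_l,h$ are combinations of earlier gates, and $\varphi:R\to R$ is any nondecreasing convex function, which may differ from gate to gate. The output is a combination of the gates. The *size* is the total number of arguments, and the *depth* is the largest number of gates in a chain of dependence. The model contains the input convex neural networks of [1], with arbitrary real weights and skip connections.

Let $M=I-P$, where $P$ is an irreducible symmetric stochastic matrix, and let $\mu>0$. Then $D$ steps of the projection iteration

$$y^0=0,\qquad y^{t+1}=\frac1{1+\mu}\max(0,\;Py^t+x) \tag{1.2}$$

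form a convex circuit of depth $D$, whose error decays like $(1+\mu)^{-D}$. One would expect to do much better. Momentum methods need only $O(\mu^{-1/2})$ steps per digit, rather than $O(\mu^{-1})$ [11]. Moreover, a circuit may be designed for the given $M$, and dense nonnegative matrices such as $(M+\mu I)^{-1}$ cost it no depth.

We show that this expectation is false when $P$ is the normalized incidence matrix of a projective plane over a prime field. There are absolute constants $c_0,C>0$ with the following property. If $0\le\mu\le1$ and $\ln(ms)\le c_0\sqrt m$, then every convex circuit of size $s$ and depth $D$ approximates a component of $y_\mu$, on the feasible part of $[-2,2]^m$, with error at least

$$\frac1{40m^3}\left(1+\mu+C\Big(\frac{\ln (ms)}{\sqrt m}\Big)^{1/6}\right)^{-D}. \tag{1.3}$$

Thus, for fixed $\mu>0$, the rate of (1.2) is asymptotically optimal among circuits of size $\exp(o(\sqrt m))$. The obstruction is the sign condition in the composition rules. Without it, the same functions can be approximated within $8m^{1/2-t/4}$ in depth $4t$ and size $3m^2t$, uniformly in $\mu\in[0,1]$.

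The closest earlier results concern input convex networks. Hertrich and Loho [9] derived exact and approximate size bounds from extension complexity. That method cannot give (1.3), since the epigraph of $d^Ty_\mu$ has an extended formulation with $2m+1$ inequalities. Hertrich and Stargalla [10] proved an exponential size separation between convex and unrestricted networks, and Bakaev et al. [2] proved depth lower bounds for convex ReLU networks. These two results concern exact representation and give no convergence rate. Goyal and Grand-Clément [7] showed that value iteration cannot be accelerated in the worst case by first-order methods. Their bound uses a nonsymmetric chain, a span condition on the iterates, and fewer steps than states. None of these restrictions occurs in (1.3).

Our proof discards a few test inputs at each gate, as in Razborov's approximation method [12]. It also uses the unique-neighbour argument in the $l_1$ norm known from sparse recovery [3]. Its main step shows that, on typical complementary cones, the subgradients of a shallow convex circuit cluster around one vector, within a distance controlled by the gap in Jensen's inequality.

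Throughout, $e$ is the vector of ones, $e_j$ is the $j$th unit vector, and $v^\pm=\max(0,\pm v)$ componentwise.

## 2 *M* is a symmetric Laplacian matrix

In this section, $M=I-P$, where $P\ge0$ is symmetric and irreducible and $Pe=e$. Then $M$ is a singular irreducible P₀ and Z matrix, and (1.1) is feasible exactly when $e^Tx\le0$. We fix $\mu\in[0,1]$ and put

$$A=M+\mu I,\qquad \Omega_\mu=[-2,2]^m\ \ (\mu>0),\qquad \Omega_0=\{x\in[-2,2]^m\mid e^Tx\le0\}.$$

Note that $\|A\|_1=\|A\|_\infty\le3$ and $e^TA=\mu e^T$. By Corollary 3.2 in [4], $y_0(x)$ has a zero entry and is the only solution of (1.1) with this property.

We first record the standard upper bound.

**Proposition 2.1** *Each component of the iterate $y^D$ in (1.2) is the output of a convex circuit of depth $D$ and size $mD$. For $x\in\Omega_\mu$,*

$$0\le y_\mu(x)-y^{t+1}\le (1+\mu)^{-1}P\,(y_\mu(x)-y^t). \tag{2.1}$$

*If $\mu>0$, then $\|y_\mu(x)-y^D\|_\infty\le 2\mu^{-1}(1+\mu)^{-D}$.*

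*Proof* The map in (1.2) is order preserving, and $y_\mu(x)\ge0$ is a fixed point. Hence $y^t\le y_\mu(x)$ for all $t$, and subtraction gives (2.1). The fixed point equation also gives $\mu\|y_\mu(x)\|_\infty\le2$. ∎

Next we describe the test inputs for the lower bound. For $J\subseteq\{1,\dots,m\}$, let

$$V_J=\{0\}\cup\{Ae_j\mid j\in J\}\cup\{-e_j\mid j\notin J\},$$

and let $b_J$ be the average of these $m+1$ points. If $J$ is a proper subset and all $\beta_j\ge0$, then

$$y_\mu\Big(\sum_{j\in J}\beta_jAe_j-\sum_{j\notin J}\beta_je_j\Big)=\sum_{j\in J}\beta_je_j . \tag{2.2}$$

Indeed, the right-hand side is a solution and has a zero entry. Hence $y_\mu$ is linear on the convex hull of $V_J$, which lies in $\Omega_\mu$.

For a convex function $f$, define the Jensen gap $\delta_J(f)\ge0$ and the vector $a(f)$ by

$$\delta_J(f)=\sum_{v\in V_J}\big(f(v)-f(b_J)\big),\qquad a_j(f)=f(0)-f(-e_j).$$

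Both depend linearly on $f$.

Now fix a convex circuit. For each gate $f$ and each $J$, choose an argument $h$ of $f$ and a number $\alpha\ge0$ such that

$$f\ge f(b_J)+\alpha\,(h-h(b_J))\quad\text{on }R^m. \tag{2.3}$$

For a maximum, take $\alpha=1$ and an argument that attains the maximum at $b_J$. For $\varphi(h)$, take a subgradient $\alpha$ of $\varphi$ at $h(b_J)$. Define recursively $u^J(f)=\alpha u^J(h)$, and extend $u^J$ linearly to combinations, using the gradient for the affine part. By induction, $u^J(f)$ is a subgradient of $f$ at $b_J$.

**Lemma 2.1** *Let $f$ be a gate or a combination of gates. Then for all index sets $J,K$,*

$$u^J(f)\ge a(f)-\delta_J(f)e,\qquad u^J_j(f)\le a_j(f)+\delta_J(f)\quad(j\notin J), \tag{2.4}$$

$$(Au^K(f))_j-\delta_K(f)\le f(Ae_j)-f(0)\le (Au^J(f))_j+\delta_J(f)\quad (j\in J). \tag{2.5}$$

*If $f$ is a gate and $h,\alpha$ are as in (2.3), then*

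$$\alpha\,\delta_J(h)\le\delta_J(f),\qquad \alpha\, a(h)\ge a(f)-\delta_J(f)e. \tag{2.6}$$

*Proof* The function $\gamma(v)=f(v)-f(b_J)-u^J(f)^T(v-b_J)$ is nonnegative, and its sum over $V_J$ is $\delta_J(f)$. Hence

$$f(v)-f(0)-u^J(f)^Tv=\gamma(v)-\gamma(0)$$

is at least $-\delta_J(f)$ for every $v$, and at most $\delta_J(f)$ for $v\in V_J$. The same holds with $K$ in place of $J$. Taking $v=-e_j$ and $v=Ae_j$ gives (2.4) and (2.5).

Let $g\ge0$ be the difference of the two sides of (2.3). Its sum over $V_J$ is $\delta_J(f)-\alpha\delta_J(h)$. This gives the first part of (2.6), and also $g(0)\le\delta_J(f)$. The second part follows from $a_j(f)-\alpha a_j(h)=g(0)-g(-e_j)$. ∎

## 3 *M* is the Laplacian of a projective plane

Let $p$ be a prime, $m=p^2+p+1$ and $r=p+1$. Identify the indices $1,\dots,m$ with the one-dimensional subspaces of $F_p^3$. Let $\mathcal N_i$ be the set of indices orthogonal to $i$ under the standard bilinear form. This is the polarity graph [6], with its loops retained. We have

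$$j\in\mathcal N_i\iff i\in\mathcal N_j,\qquad |\mathcal N_i|=r,\qquad |\mathcal N_i\cap\mathcal N_l|=1\quad(i\ne l). \tag{3.1}$$

From now on, $M=I-P$, where $P_{ij}=1/r$ if $j\in\mathcal N_i$ and $P_{ij}=0$ otherwise. The assumptions of Sect. 2 hold, and $r\ge\sqrt m$.

**Theorem 3.1** *Let $0\le\mu\le1$, let $d\ge0$ with $\|d\|_\infty=1$, and let $s\ge1$ satisfy*

$$\eta:=\Big(\frac{200\ln(ms)}{r}\Big)^{1/6}\le\frac1{100}.$$

*Then the output $f$ of every convex circuit of size at most $s$ and depth at most $D$ satisfies*

$$\max_{x\in\Omega_\mu}|f(x)-d^Ty_\mu(x)|\ \ge\ \frac{1}{40m^3}\,(1+\mu+55\eta)^{-D}.$$

We prepare the proof with two definitions and a lemma. In the rest of this section, $\|\cdot\|$ is the $l_1$ norm. Put

$$\rho=\eta^2r,\qquad k=\lfloor\eta^5r/2\rfloor,\qquad\text{so that}\qquad k/\rho\le\eta^3/2,\quad k\ge\eta^5r/4 .$$

We say that $J$ *samples* an index set $S$ if either $|S|<k$ or

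$$\eta|S|/2\le|S\setminus J|\le2\eta|S|.$$

Write $\nu_J(w)=\sum_{j\in J}(Aw)_j^-$. Let $f$ be a gate or a combination, and let $\mathcal F$ be a family of index sets. A vector $c\ge a(f)$ is a *$\Lambda$-center* of $f$ on $\mathcal F$ if, for every $J\in\mathcal F$, the vector $w=u^J(f)-c$ and the number $\lambda=\Lambda\delta_J(f)$ satisfy

$$\|w\|\le\lambda,\qquad \nu_J(w)\le\eta\lambda,\qquad\|w^-\|\le\eta^3\lambda . \tag{3.2}$$

A $\Lambda$-center remains one if $\Lambda$ is increased or $\mathcal F$ is reduced. The three left-hand sides in (3.2) are sublinear in $w$, and the gradient of an affine function is a center of it. Therefore, *a combination of gates with $\Lambda$-centers on $\mathcal F$ has a $\Lambda$-center on $\mathcal F$.* The following lemma bounds the loss at a gate.

**Lemma 3.1** *Let $\Lambda\ge m^2$, and suppose that every $J\in\mathcal F$ samples all the sets $\mathcal N_i$. Let $f$ be a gate with $l$ arguments, each having a $\Lambda$-center on $\mathcal F$. Then there is a list of at most $lm^2+1$ index sets such that $f$ has a $(1+\mu+55\eta)\Lambda$-center on the family of those $J\in\mathcal F$ that sample every set in the list.*

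*Proof* Write

$$u^J=u^J(f)-a(f),\qquad \delta_J=\delta_J(f),\qquad \lambda_J=\Lambda\delta_J.$$

Since $\Lambda\ge m^2$, $r\le m$ and $\eta^3\ge2/m$, we have

$$m\delta_J\le\eta^3\lambda_J/2,\qquad r\delta_J\le\lambda_J/(6\rho). \tag{3.3}$$

By Lemma 2.1,

$$u^J\ge-\delta_Je,\qquad u^J_j\le\delta_J\ \ (j\notin J),\qquad (A(u^J-u^K))_j\ge-\delta_J-\delta_K\ \ (j\in J). \tag{3.4}$$

For each argument $h$, with center $c(h)$, put into the list all sets

$$\{j\mid \alpha c_j(h)-a_j(f)>\theta\},\qquad\alpha,\theta\in R.$$

A sufficiently small increase of $\theta$ does not change such a set. Hence their number is at most the number of regions cut out by $m$ lines in the $(\alpha,\theta)$-plane, which is at most $m^2$. Let $\mathcal F_1$ consist of the members of $\mathcal F$ that sample all these sets. We may assume that $\mathcal F_1\neq\emptyset$.

*Step 1: each $u^J$ is close to a sparse vector.* Let $J\in\mathcal F_1$, take $h,\alpha$ from (2.3), and put $g=\alpha c(h)-a(f)$. By (2.6), the vector

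$$u^J-g=\alpha\,(u^J(h)-c(h))$$

satisfies (3.2) with $\lambda=\lambda_J$. Since $c(h)\ge a(h)$, (2.6) also gives $g\ge-\delta_Je$.

Let $c^J$ be obtained from $g^+$ by keeping $k$ largest entries and setting the others to zero. The sets $S_\theta=\{j\mid g_j>\theta\}$ are sampled by $J$, so

$$\|g^+-c^J\|=\int_0^\infty(|S_\theta|-k)^+d\theta\le\frac2\eta\int_0^\infty|S_\theta\setminus J|\,d\theta=\frac2\eta\sum_{j\notin J}g_j^+ .$$

For $j\notin J$, (3.4) gives $g_j^+\le\delta_J+(u^J-g)_j^-$. Thus the right-hand side is at most $3\eta^2\lambda_J$. Adding $\|g^-\|\le m\delta_J$, we get $\|g-c^J\|\le4\eta^2\lambda_J$. Consequently $w^J=u^J-c^J$ satisfies

$$\|w^J\|\le(1+4\eta^2)\lambda_J,\qquad \nu_J(w^J)\le(\eta+12\eta^2)\lambda_J,\qquad\|(w^J)^-\|\le5\eta^2\lambda_J. \tag{3.5}$$

Since $|\mathcal N_i\setminus J|\le2\eta r$ for all $i$, every vector $w$ satisfies

$$\sum_{j\in J}(Aw)_j=\mu e^Tw+\sum_{j\notin J}\big((Pw)_j-(1+\mu)w_j\big)\le(\mu+2\eta)\|w\|+2\|w^-\|.$$

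Taking $w=w^J$, adding $\nu_J(w^J)$ and using (3.5), we obtain

$$\sum_{j\in J}(Aw^J)_j^+\le(\mu+4\eta)\lambda_J. \tag{3.6}$$

*Step 2: a rough comparison.* Let $T$ be an index set with $|T|\le2k$. Call $j\in\mathcal N_i$ a *private neighbour* of $i\in T$ if $j\notin T$ and $j\notin\mathcal N_{i'}$ for every other $i'\in T$. By (3.1), all but at most $4k$ elements of $\mathcal N_i$ are private neighbours of $i$. If a vector $t$ is supported in $T$, then

$$(At)_j=-t_i/r\quad\text{for every private neighbour $j$ of $i$.} \tag{3.7}$$

For $J,K\in\mathcal F_1$, apply this to

$$t=c^J-c^K=(u^J-u^K)-(w^J-w^K).$$

Each index in its support has at least $r-4\eta r-4k\ge r/2$ private neighbours in $J\cap K$. On $J\cap K$, (3.4) gives $|(A(u^J-u^K))_j|\le\delta_J+\delta_K$. Hence

$$\tfrac12\|t\|\le m(\delta_J+\delta_K)+3\|w^J-w^K\|\le4(\lambda_J+\lambda_K),$$

and therefore

$$\|u^J-u^K\|\le10(\lambda_J+\lambda_K). \tag{3.8}$$

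*Step 3: the new center.* Define

$$\hat c_i=\min_{K\in\mathcal F_1}\big(u_i^K+\lambda_K/\rho\big),\qquad i=1,\dots,m.$$

By (3.3) and (3.4), $\hat c\ge0$. Let $S$ be the index set of $k$ largest entries of $\hat c$. Let $c$ agree with $\hat c$ on $S$ and vanish elsewhere. We add $S$ to the list, and show that $a(f)+c$ is the required center.

Fix $J\in\mathcal F_1$ that samples $S$, and write

$$\lambda=\lambda_J,\qquad w=w^J,\qquad z=u^J-c,\qquad \Theta=\lambda+\|z\|.$$

There is an index $j\in S\setminus J$, and for this index $\hat c_j\le\delta_J+\lambda/\rho\le2\lambda/\rho$. All entries of $\hat c$ outside $S$ obey the same bound. Thus

$$0\le\hat c-c\le(2\lambda/\rho)e,\qquad z\ge-(\lambda/\rho)e. \tag{3.9}$$

Outside $S$ we have $z_j\ge-\delta_J$, so

$$\|z^-\|\le k\lambda/\rho+m\delta_J\le\eta^3\lambda. \tag{3.10}$$

We claim that *for every $i$, all but at most $21\rho$ indices $j\in\mathcal N_i\cap J$ satisfy*

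$$(Az)_j\ge-\frac{3\Theta}{r\rho}. \tag{3.11}$$

Let $K$ attain the minimum that defines $\hat c_i$, and put $v=u^K-c$. By (3.9) and (3.8),

$$v_i\le(2\lambda-\lambda_K)/\rho,\qquad\|v\|\le10(\lambda_K+\Theta).$$

For $j\in\mathcal N_i$, let $\sigma_j=\sum_{i'\in\mathcal N_j\setminus\{i\}}|v_{i'}|$. By (3.1), each $i'\neq i$ occurs in exactly one of these sums, so $\sum_{j\in\mathcal N_i}\sigma_j\le\|v\|$. Hence

$$\sigma_j\le(\lambda_K+\Theta)/(2\rho)$$

with at most $20\rho$ exceptions. Exclude also the $k\le\rho$ indices in $S$. For each remaining $j\in\mathcal N_i\cap J$, we have $v_j\ge-\delta_K$, and (3.4) and (3.3) give

$$\begin{aligned}
r(Az)_j&\ge r(Av)_j-r(\delta_J+\delta_K)\\
&\ge-v_i-\sigma_j-r(\delta_J+3\delta_K)\\
&\ge\frac1\rho\Big(\lambda_K-2\lambda-\frac{\lambda_K+\Theta}2-\frac{\lambda+\lambda_K}2\Big)\ \ge\ -\frac{3\Theta}\rho .
\end{aligned}$$

This proves the claim. Note that $\lambda_K$, which may be much larger than $\lambda$, has cancelled.

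*Step 4: the norm of $z$.* Put $t=c^J-c$, so that $z=w+t$. Let $T$ be the support of $t$; then $|T|\le2k$. Each $i\in T$ has at least

$$r-2\eta r-4k-21\rho\ge(1-3\eta)r$$

private neighbours $j\in J$ that satisfy (3.11). At each of them, (3.7) gives $(Aw)_j\ge(t_i-3\Theta/\rho)/r$. Summing positive parts and using (3.6), we find

$$(1-3\eta)\sum_{i\in T}(t_i-3\Theta/\rho)^+\le(\mu+4\eta)\lambda .$$

It follows that

$$\|t^+\|\le(\mu+8\eta)\lambda+3\eta^3\Theta .$$

Together with (3.5) and (3.10), this yields

$$\|z\|\le\|w\|+\|t^+\|+\|z^-\|\le(1+\mu+8\eta+4\eta^2+\eta^3)\lambda+3\eta^3(\lambda+\|z\|).$$

Since $\mu\le1$ and $\eta\le1/100$, we first obtain $\|z\|\le3\lambda$, and then

$$\Theta\le4\lambda,\qquad\|t^+\|\le2\lambda,\qquad\|z\|\le(1+\mu+9\eta)\lambda. \tag{3.12}$$

*Step 5: the bound on $\nu_J(z)$.* We divide the indices $j\in J$ into three groups.

(a) Suppose $j\in T$. By (3.9), $(Az)_j\ge-2\lambda/\rho-\|z\|/r\ge-3\lambda/\rho$. These indices contribute at most $6k\lambda/\rho\le3\eta^3\lambda$ to $\nu_J(z)$.

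(b) Suppose $j\notin T$, $j\in\bigcup_{i\in T}\mathcal N_i$, and (3.11) holds. There are at most $2kr$ such indices. They contribute at most $6k\Theta/\rho\le12\eta^3\lambda$.

(c) For every other $j$, we have $t_j=0$, and so $(Az)_j^-\le(Aw)_j^-+(Pt^+)_j$. By the claim, each $\mathcal N_i$ with $i\in T$ contains at most $21\rho$ such indices. By (3.5) and (3.12), they contribute at most

$$\nu_J(w)+21\rho\|t^+\|/r\le(\eta+54\eta^2)\lambda.$$

Altogether, $\nu_J(z)\le\eta(1+55\eta)\lambda$. With (3.10) and (3.12), this shows that $z$ satisfies (3.2) with $(1+\mu+55\eta)\lambda$ in place of $\lambda$. ∎

*Proof of Theorem 3.1* Start with the family of all $J$ that sample $\mathcal N_1,\dots,\mathcal N_m$. These are proper subsets. Apply Lemma 3.1 to the gates in order, reducing the family each time. By induction, a gate of depth $j$ has an $m^2(1+\mu+55\eta)^j$-center. Hence, on the final family $\mathcal F$, the output $f$ has a $\Lambda$-center with

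$$\Lambda=m^2(1+\mu+55\eta)^D.$$

The family $\mathcal F$ consists of all $J$ that sample a fixed list of at most $m+s(m^2+1)\le2sm^2$ sets. Choose $J$ at random by omitting each index independently with probability $\eta$. By the Chernoff bounds, a given set fails to be sampled with probability at most $2\exp(-\eta k/8)\le2(ms)^{-6}$. Thus

$$\operatorname{Prob}(J\notin\mathcal F)\le4m^{-4}<\eta<1-\eta .$$

Consequently, every index belongs to some member of $\mathcal F$ and is omitted by some other member.

Let $\varepsilon$ be the maximum error, and put $\bar\lambda=2(m+1)\Lambda\varepsilon$. By (2.2), $\|a(f)\|_\infty\le2\varepsilon$, and $\delta_J(f)\le2(m+1)\varepsilon$ for $J\in\mathcal F$. In particular,

$$\Lambda\delta_J(f)\le\bar\lambda,\qquad \delta_J(f)+2\varepsilon\le\bar\lambda\qquad(J\in\mathcal F).$$

Choose $i$ with $d_i=1$ and $J\in\mathcal F$ with $i\in J$. For any $j$, choose $K\in\mathcal F$ with $j\notin K$. By (2.4), $|u_j^K(f)|\le\bar\lambda$. Both $u^J(f)$ and $u^K(f)$ are within $\bar\lambda$ of the center, so $|u^J_j(f)|\le3\bar\lambda$. Finally, (2.2) and (2.5) give

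$$1\le f(Ae_i)-f(0)+2\varepsilon\le3\|u^J(f)\|_\infty+\delta_J(f)+2\varepsilon\le10\bar\lambda\le40m\Lambda\varepsilon .$$

This is the asserted bound. ∎

**Remark 3.1** The constants have not been optimized. The condition $\eta\le1/100$ requires very large $m$, so Theorem 3.1 is an asymptotic statement.

## 4 Applications

We keep the matrix of Sect. 3. Let $D_\mu(\varepsilon,s)$ be the least depth of a convex circuit of size at most $s$ that approximates the first component of $y_\mu$ within $\varepsilon$ on $\Omega_\mu$. For the regularized problem, we obtain this depth with its leading constant.

**Corollary 4.1** *Let $p\to\infty$, and let $\mu\in(0,1]$, $\varepsilon$ and $s$ depend on $p$ in such a way that*

$$\frac{\ln(1/\varepsilon)}{\ln m}\to\infty,\qquad \ln(ms)=o(\mu^6\sqrt m),\qquad s\ge m\Big\lceil\frac{\ln(2/(\mu\varepsilon))}{\ln(1+\mu)}\Big\rceil .$$

*Then*

$$D_\mu(\varepsilon,s)=(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1+\mu)},$$

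*and the iteration (1.2) attains this asymptotic depth.*

*Proof* The second condition gives $\eta=o(\mu)$ and $\ln(1/\mu)=O(\ln m)$. The lower bound follows from Theorem 3.1. The upper bound follows from Proposition 2.1, whose circuit is admissible by the third condition. ∎

For the remaining results we need the spectrum of $P$. Put $\Pi=I-ee^T/m$ and $E=P-ee^T/m$. By (3.1), $P^2=(pI+ee^T)/r^2$. Hence

$$E=\Pi E\Pi,\qquad \|E\|_2=\sqrt p/r\le\min(1/2,\,m^{-1/4}).$$

Let $x\in\Omega_\mu$ and $y=y_\mu(x)$. From $y^TAy=y^Tx$ and $e^T(Ay-x)\ge0$, we get

$$\tfrac12\|\Pi y\|_2^2\le(\Pi y)^TA\,\Pi y=(\Pi y)^Tx-\frac{e^Ty}{m}\,e^T(Ay-x)\le(\Pi y)^Tx .$$

Therefore

$$\|\Pi y_\mu(x)\|_2\le4\sqrt m. \tag{4.1}$$

**Corollary 4.2** *Let $0<\varepsilon\le m^{-4}$, and let $s$ satisfy the assumption of Theorem 3.1. Then, for an absolute constant $c_1>0$,*

$$D_0(\varepsilon,s)\ge c_1\,\frac{m^{1/12}}{(\ln (ms))^{1/6}}\,\ln\frac1\varepsilon .$$

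*On the other hand, (1.2) with $\mu=0$ reaches accuracy $\varepsilon$ on $\Omega_0$ in $O(m\ln(1/\varepsilon))$ steps.*

*Proof* Theorem 3.1 gives $55\eta D\ge\ln(1/\varepsilon)-\ln(40m^3)$, which implies the lower bound.

For the upper bound, let $v=y_0(x)-y^t$. Since $0\le y^t\le y_0(x)$, the vector $v$ has a zero entry. Hence $\|v\|_2^2\le(m+1)\|\Pi v\|_2^2$, and

$$\|Pv\|_2^2\le\|v\|_2^2-\tfrac34\|\Pi v\|_2^2\le\Big(1-\frac3{4(m+1)}\Big)\|v\|_2^2 .$$

By (4.1), the initial error is $O(m)$. The result now follows from (2.1). ∎

We now show that the sign condition is responsible for these lower bounds. A *signed circuit* is defined like a convex circuit, except that combinations may have coefficients of either sign.

**Proposition 4.1** *For every $\mu\in[0,1]$ and integer $t\ge1$, there is a signed circuit of depth at most $4t$ and size at most $3m^2t$ that approximates any given component of $y_\mu$ within $8m^{1/2-t/4}$ on $\Omega_\mu$. It uses only maxima and $\varphi(\xi)=\xi^+$.*

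*Proof* Write $A=A_0-E$ with $A_0=\Pi+\mu I$. The problem

$$0\le y\perp A_0y-\xi\ge0, \tag{4.2}$$

where $e^T\xi\le0$ if $\mu=0$, is solved by the usual threshold formula. Let $\tau_l(\xi)$ be the sum of the $l$ largest entries of $\xi$, and put

$$\theta=\max_l\frac{\tau_l(\xi)}{(1+\mu)m-l},\qquad \Psi(\xi)=\frac{(\xi+\theta e)^+}{1+\mu}.$$

Here $0\le l\le m$, and $l=m$ is omitted if $\mu=0$. Then

$$e^T(\xi+\theta e)^+=\max_{0\le l\le m}(\tau_l(\xi)+l\theta)=(1+\mu)m\theta .$$

Thus $\theta$ is the mean of the entries of $\Psi(\xi)$, and $\Psi(\xi)$ solves (4.2). If $\mu=0$, the last maximum is attained at some $l<m$, so $\Psi(\xi)$ has a zero entry. Since

$$\tau_l(\xi)=-\max_i\Big(-l\xi_i-\sum_j(\xi_j-\xi_i)^+\Big)\qquad(1\le l\le m),$$

the map $\Psi$ has a signed circuit of depth four and size at most $3m^2$.

Define $z^0=0$ and $z^{t+1}=\Psi(x+Ez^t)$, noting that $e^T(x+Ez^t)=e^Tx$. The vector $y=y_\mu(x)$ solves (4.2) with $\xi=x+Ey$. For $\Delta^t=z^t-y$, complementarity gives

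$$\|\Pi\Delta^{t+1}\|_2^2\le(\Delta^{t+1})^TA_0\Delta^{t+1}\le(\Delta^{t+1})^TE\Delta^t .$$

With (4.1), this yields $\|\Pi\Delta^t\|_2\le4m^{1/2-t/4}$.

For $t\ge1$, neither of $z^t$ and $y$ exceeds the other in every component. If $\mu=0$, this holds because both are nonnegative and have a zero entry. If $\mu>0$, the larger vector would be positive and would have zero slack. Its entries would then sum to $e^Tx/\mu$, whereas feasibility forces the entries of the smaller vector to sum to at least that number. Hence $\min_i\Delta^t_i\le0\le\max_i\Delta^t_i$, and $\|\Delta^t\|_\infty\le2\|\Pi\Delta^t\|_2$. ∎

**Example 4.1** Take $\mu=0$, $\varepsilon=m^{-4}$ and $p$ large. By Proposition 4.1 with $t=20$, a signed circuit of depth at most $80$ and size $O(m^2)$ approximates the first component of the least element solution within $\varepsilon$ on $\Omega_0$. This component is convex by [4]. Nevertheless, by Corollary 4.2, a convex circuit with the same accuracy needs depth $\Omega(m^{1/12})$ if its size is polynomial. It still needs depth $\Omega(m^{1/24})$ if size $\exp(m^{1/4})$ is allowed.

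## 5 Final remark

Convexity of the implicit solution function does not ensure fast approximation by the composition rules considered here. For the projective plane matrices and fixed $\mu\in(0,1]$, the elementary projection iteration has the asymptotically best rate among convex circuits of size $\exp(o(\sqrt m))$. For circuits of polynomial size, this remains true as $\mu\to0$, provided that $\mu$ is of larger order than $m^{-1/12}(\ln m)^{1/6}$.

In the singular case our bounds do not match. For polynomial size, the depth needed per digit of accuracy lies between $m^{1/12-o(1)}$ and $O(m)$, and we have not determined the exponent. The proof also depends on the large, almost disjoint neighbourhoods in (3.1), so it does not cover finite difference matrices with a fixed stencil.
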